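# Optimal convergence rates of MC-fPINNs for the inverse source problem of the fractional Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements MC-fPINNs need in order to recover the solution $u^*$ and the source $f^*$ of the fractional Poisson equation. Let $0<\alpha<2$, $f^*\in H^\beta(\Omega)$ and $\gamma=\alpha+\beta$. No regularity is assumed of $u^*$. At noise level $\sigma$, an excess loss of order $\varepsilon$ is reached with $\sigma^2\varepsilon^{-1-d/(2\gamma)}+\varepsilon^{-d/(2\gamma)-\eta}$ measurements, where $\eta>0$ is arbitrary. No method can do better, apart from a constant factor for fixed $\sigma>0$ and the loss $\eta$ for $\sigma=0$. For $H^1$ sources and exact data, this lowers the known exponent $23d+18$ to $d/(2+2\alpha)$. We also obtain the minimax rate for the source itself. With a graded sampling rule, the number of network evaluations in the whole loss has the same exponent as the optimal number of noisy measurements, up to $\eta$.

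## 1. Introduction

Fractional partial differential equations describe transport with long jumps, for example in porous media and in turbulence. The source of such a process often has to be inferred from scattered observations of the state. For the fractional Poisson equation this is hard for three reasons: the inversion is unstable, the operator is a hypersingular integral, and solutions are singular at the boundary.

Physics-informed neural networks [2] were adapted to fractional operators by Pang et al. [3]. Guo et al. [4] replaced the grid by Monte Carlo sampling, which gave MC-fPINNs. Later Hu et al. [5] and Ma et al. [6] refined the quadrature, and the trial functions in [6] contain the boundary singularity. Abdo et al. [7] proved convergence for forward problems with the spectral fractional Laplacian. More is known for second-order equations. Minimax rates for forward PINNs were studied in [8, 9], statistical rates for regularized inversion in [10, 11], and a neural method for source recovery in [12]. These analyses do not involve a randomly sampled nonlocal operator.

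The closest result is due to Sheng, Wu, Yang and Yuan [1], and evolution equations were subsequently treated in [13]. The main theorem of [1] assumes $0<\alpha<1$, $f^*\in H^1$, $u^*\in H^2\cap W^{1,\infty}$ and uniform norm bounds on all trial functions. It gives an excess loss $\varepsilon$ from about $\varepsilon^{-(23d+18)}$ samples, and it does not estimate the error in the source. Its hypotheses exclude even the source $f^*=1$ on the unit ball, whose solution is a multiple of $(1-|x|^2)_+^{\alpha/2}$. We know of no sharper estimate for this method. Our contributions are the following.

* For the empirical loss of [1], we prove the sample bound in the abstract for all $\alpha\in(0,2)$ and $\beta>0$ (Theorem 4.11). No penalty is added, and the networks are constrained only through their weights. The number of Monte Carlo jumps has an exponent independent of $d$.
* The trained source converges at the minimax rate up to a logarithm, which one local averaging removes. The matching lower bounds hold for all estimators (Theorem 4.14).
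* For $d\ge2$, a graded sampling rule gives the same accuracy with $O(\varepsilon^{-1-d/(2\gamma)-\eta})$ network evaluations in the whole loss (Corollary 4.12).

The table compares the two results for $\beta=1$ and exact data. We quote the arXiv version of [1] and omit arbitrarily small losses in the exponents.

| | [1] | Theorem 4.11 |
|---|---|---|
| order | $0<\alpha<1$ | $0<\alpha<2$ |
| hypothesis on $u^*$ | $H^2\cap W^{1,\infty}$ | none |
| nonzero weights | $\varepsilon^{-d}$ | $\varepsilon^{-d/(2+2\alpha)}$ |
| size of weights | $\varepsilon^{-(9d+8)/2}$ | $\varepsilon^{-(d+4)/(1+\alpha)}$ |
| measurements, collocation points | $\varepsilon^{-(23d+18)}$ | $\varepsilon^{-d/(2+2\alpha)}$ |
| Monte Carlo jumps | $\varepsilon^{-(23d+18)}$ | $\varepsilon^{-(3+2\alpha)/(1+\alpha)}$ |

Our design differs from [1] in three ways. The networks have one hidden layer, with separate bounds on inner and outer weights. The boundary factor has the power $\alpha/2$, as in [6]. A thin boundary strip is left out of the collocation, although Remark 4.13 shows how to avoid this. As in [1], we study empirical minimizers and do not analyse the optimizer.

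Section 2 fixes the problem and the notation, and Section 3 describes the estimators. Section 4 contains the error analysis and the lower bound. Section 5 concludes.

## 2. Preliminary

### 2.1. Problem Setup

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, let $0<\alpha<2$, and put $s=\alpha/2$. We write
$$\Delta_yu(x)=2u(x)-u(x+y)-u(x-y),\qquad Lu(x)=\frac{C_{d,\alpha}}2\int_{\mathbb R^d}\frac{\Delta_yu(x)}{|y|^{d+\alpha}}\,dy,$$
normalized so that $L=(-\Delta)^{\alpha/2}$ has symbol $|\omega|^\alpha$. The equation is
$$Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^d\setminus\Omega.$$
Its weak solution is denoted by $u=Gf$. The operator $G$ is compact, self-adjoint and positive on $L^2(\Omega)$, whose norm we write as $\|\cdot\|$.

**Assumption 2.1.** For some $\beta>0$ we have $\|f^*\|_{H^\beta(\Omega)}\le M$, and $u^*=Gf^*$. The measurements are i.i.d. pairs $(X_i,Y_i)$, $1\le i\le N_u$, with $X_i$ uniform in $\Omega$ and
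$$Y_i=u_d(X_i)+e_i,\qquad \mathbb E[e_i\mid X_i]=0,\qquad\mathbb E[e_i^2\mid X_i]\le\sigma^2.$$
Here $\|u_d\|\le M$ and $0\le\sigma\le M$.

Put $\gamma=\alpha+\beta$. Our trial solutions vanish outside $\Omega$, so the population loss of [1] is
$$\mathcal L(u,f)=\|Lu-f\|^2+\|u-u_d\|^2.$$
The main case is $u_d=u^*$. Then $\mathcal L(u^*,f^*)=0$, and $\mathcal L$ is the excess loss.

### 2.2. Notations of Neural Networks and Fractional Function Spaces

Let $\mathcal N(S,W,B)$ be the set of networks
$$\sum_{l=1}^Sa_l\tanh(w_l\cdot x+b_l),\qquad |w_l|\le W,\quad |b_l|\le B,\quad\sum_l|a_l|\le B.$$
The space of polynomials of degree at most $n$ is $\mathcal P_n$, and $C^j$ means $C^j(\overline\Omega)$. Put $d_\Omega(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_t=\{x\in\Omega:d_\Omega(x)>t\}$. Fix $\rho\in C^\infty(\overline\Omega)$ comparable to $d_\Omega$, and extend it by zero. On the unit ball one may take $\rho=(1-|x|^2)_+$.

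We use the following consequences of Grubb's regularity theory [14, Theorems 2 and 4]. The norm bounds follow from the inclusions proved there and the closed graph theorem.

**Lemma 2.2.** The operator $L$ maps $\rho^sC^\infty(\overline\Omega)$ bijectively onto $C^\infty(\overline\Omega)$, with inverse $G$. For integers $j\ge0$ and for $0\le t<\min\{\alpha,(\alpha+1)/2\}$,
$$\|\rho^{-s}Gg\|_{C^j}\le C_j\|g\|_{C^{j+1}},\qquad \|Gg\|_{H^t(\mathbb R^d)}\le C_t\|g\|.$$

**Lemma 2.3.** For $v\in C^\infty(\overline\Omega)$ and $j\ge0$, we have $\|L(\rho^sv)\|_{C^j}\le C_j\|v\|_{C^{j+2}}$.

*Proof.* Let $\|v\|_{C^{j+2}}=1$ and fix $x\in\Omega$. Write $v=p+q$, where $p$ is the Taylor polynomial of degree $j+1$ at $x$. Since $p$ lies in a bounded subset of $\mathcal P_{j+1}$, Lemma 2.2 bounds $\|L(\rho^sp)\|_{C^j}$. Also $|\nabla^iq(y)|\le C|y-x|^{j+2-i}$ for $i\le j+2$.

Let $\chi$ be a standard cutoff, equal to one on $B(x,d_\Omega(x)/4)$ and supported in $B(x,d_\Omega(x)/2)$. Since $|\nabla^i(\chi\rho^s)|\le Cd_\Omega(x)^{-i}$, the function $\chi\rho^sq$ is bounded in $C^{j+2}(\mathbb R^d)$. Hence $L(\chi\rho^sq)$ is bounded in $C^j$. Finally, for $i\le j$,
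$$|\nabla^iL((1-\chi)\rho^sq)(x)|\le C\int_\Omega|y-x|^{j+2-i-d-\alpha}dy\le C.\qquad\square$$

## 3. Methodology

### 3.1. Inverse MC-fPINNs Method

Fix $r_0>0$ and $0<\zeta\le\min\{\alpha/(4d),\beta/8\}$. Constants $c,C,C_0,\dots$ may depend on $\Omega,\rho,\alpha,\beta,M,r_0,\zeta$. The resolution parameter $K$ is always larger than such a constant.

With $B=K^{2d+8}$, the trial classes are
$$\mathcal N_f=\mathcal N\Big(S_f,\frac K{\log K},B\Big),\qquad \mathcal N_u=\rho^s\,\mathcal N\Big(S_u,\frac{K^{1+\zeta}}{\log K},B\Big).\tag{3.1}$$
Any widths $S_f\ge C_0K^d$ and $S_u\ge C_0K^{d(1+\zeta)}$ are allowed, where $C_0$ is given by Lemma 4.2.

Put $h=K^{-1-2\zeta}$. Choose the sample sizes, a strip width $\delta$ and a radial cutoff $\epsilon$ such that
$$N,N_u\ge K^{d(1+3\zeta)},\qquad0<\delta\le h,\qquad0\le\epsilon\le(\delta^2K^{-\gamma})^{1/(2-\alpha)}.\tag{3.2}$$
The collocation points $x_1,\dots,x_N$ are i.i.d. and uniform in $\Omega_\delta$. We set
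$$\langle g_1,g_2\rangle_N=\frac{|\Omega|}N\sum_ig_1(x_i)g_2(x_i),\qquad\|g\|_{N_u}^2=\frac{|\Omega|}{N_u}\sum_ig(X_i)^2.$$

Let $0<\kappa\le2-\alpha$. A *jump* consists of three independent variables: a uniform direction $\xi\in S^{d-1}$, and radii $r,r_o$ with $r/r_0\sim\mathrm{Beta}(\kappa,1)$ and $r_0/r_o\sim\mathrm{Beta}(\alpha,1)$. With $r_\epsilon=\max\{r,\epsilon\}$, it defines
$$Au=\frac{C_{d,\alpha}|S^{d-1}|}2\Big(\frac{r_0^\kappa}\kappa\,r^{2-\alpha-\kappa}\frac{\Delta_{r_\epsilon\xi}u}{r_\epsilon^2}+\frac{r_0^{-\alpha}}\alpha\Delta_{r_o\xi}u\Big).\tag{3.3}$$
Polar coordinates give $\mathbb EAu=Lu$ when $\epsilon=0$. Let $A_j,A_j'$ be independent copies of $A$. The jumps, the collocation points and the measurements are mutually independent. We consider two discretizations of the residual.

**The paired loss.** This is the loss of [1], with the sampler of [4]. Take $\kappa=2-\alpha$ and
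$$\hat{\mathcal L}_{equ}(u,f)=\frac1m\sum_{j=1}^m\langle A_ju-f,A_j'u-f\rangle_N,\qquad m\ge K^{2\gamma}\delta^{-4-2\alpha}\log N.\tag{3.4}$$

**The graded loss** ($d\ge2$). Take $\kappa=\zeta(2-\alpha)/8$, $\delta=h$, $N=\lceil K^{d(1+3\zeta)}\rceil$ and $m=\lceil K^{2\gamma+\zeta}\rceil$. Let $l_i\ge0$ be the least integer with $2^{l_i}d_\Omega(x_i)\ge1$, and put $m_i=2^{l_i}m$. Then
$$\hat{\mathcal L}_{equ}(u,f)=\frac{|\Omega|}N\sum_{i=1}^N\Big(\frac1{m_i}\sum_{j=1}^{m_i}A_ju(x_i)-f(x_i)\Big)^2.\tag{3.5}$$

In both cases the estimator $(\hat u,\hat f)\in\mathcal N_u\times\mathcal N_f$ is any measurable choice that minimizes, to within $K^{-2\gamma}$,
$$\hat{\mathcal L}(u,f)=\hat{\mathcal L}_{equ}(u,f)+\frac{|\Omega|}{N_u}\sum_i(u(X_i)-Y_i)^2.$$

## 4. Error Analysis

### 4.1. Error Decomposition

For a pair $(u,f)$ let $R=Lu-f$ be its residual in $\Omega$, and define $\hat R$ and $\bar R$ likewise. The Monte Carlo error and the noise functional are
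$$\mathcal M(u,f)=\hat{\mathcal L}_{equ}(u,f)-\|R\|_N^2,\qquad\Xi(g)=\frac{|\Omega|}{N_u}\sum_ie_ig(X_i).$$

**Proposition 4.1.** For every $(\bar u,\bar f)\in\mathcal N_u\times\mathcal N_f$,
$$\|\hat R\|_N^2+\tfrac12\|\hat u-\bar u\|_{N_u}^2\le\|\bar R\|_N^2+2\|\bar u-u_d\|_{N_u}^2+2\Xi(\hat u-\bar u)+\mathcal M(\bar u,\bar f)-\mathcal M(\hat u,\hat f)+K^{-2\gamma}.$$

*Proof.* Up to a term independent of $(u,f)$, we have
$$\hat{\mathcal L}(u,f)=\|R\|_N^2+\mathcal M(u,f)+\|u-u_d\|_{N_u}^2-2\Xi(u).$$
Combine $\hat{\mathcal L}(\hat u,\hat f)\le\hat{\mathcal L}(\bar u,\bar f)+K^{-2\gamma}$ with $\|\hat u-u_d\|_{N_u}^2\ge\frac12\|\hat u-\bar u\|_{N_u}^2-\|\bar u-u_d\|_{N_u}^2$. $\square$

### 4.2. Approximation Error

The classes (3.1) behave like spaces of band-limited functions. The factor $1/\log K$ in the inner weights makes this true without a logarithmic loss. The next lemma uses classical ridge representations and polynomial approximation [15, 16]. Recent related constructions are in [17, 18], the latter also using differences of tanh units.

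**Lemma 4.2.** Let $K\le\Lambda\le K^{3/2}$ and $W=\Lambda/\log K$. There are constants $C_0,C_1$ with the following properties.

(i) For any $S$, each $g\in\mathcal N(S,W,B)$ satisfies $\|g\|_{C^j}\le C(j)B\Lambda^j$. Its $C^2$ distance to $\mathcal P_{\lceil C_1\Lambda\rceil}$ is at most $K^{-2\gamma}$.

(ii) Let $g(x)=\int_{|\omega|\le\Lambda}e^{i\omega\cdot x}F(\omega)\,d\omega$ be real, with $\|F\|_{L^1}\le K^{2d+4}$. If $S\ge C_0\Lambda^d$, the $C^2$ distance from $g$ to $\mathcal N(S,W,B)$ is at most $4K^{-2\gamma}$.

*Proof.* Let $\Omega\subset B(0,R_0)$.

(i) The derivative bound is immediate. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, the second derivative of $t\mapsto\tanh(|w|t+b)$ is holomorphic and bounded by $CW^2$ for $|\operatorname{Im}t|\le\pi/(8W)$. By Bernstein's theorem, its Chebyshev sum of degree $n-2$ on $[-R_0,R_0]$ has error at most $CW^3e^{-cn/W}$.

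Integrate twice and substitute $t=w\cdot x/|w|$; the case $w=0$ is trivial. For $n=\lceil C_1\Lambda\rceil$ we have $e^{-cn/W}\le K^{-cC_1}$. If $C_1$ is large, every neuron is therefore within $K^{-2\gamma}/B$ of $\mathcal P_n$ in $C^2$. This proves (i).

(ii) Put $\ell=\log K$ and $\psi(t)=\tanh(t+1/\ell)-\tanh(t-1/\ell)$. For $0\le\lambda\le\ell$,
$$\hat\psi(\lambda)=\int\psi(t)e^{-i\lambda t}dt=\frac{2\pi\sin(\lambda/\ell)}{\sinh(\pi\lambda/2)}\ge\frac2\ell e^{-\pi\ell/2}\ge K^{-2}.$$
Write $\omega=\lambda w$ with $|w|=W$ and $0\le\lambda\le\ell$. Then
$$e^{i\omega\cdot x}=\hat\psi(\lambda)^{-1}\int_{\mathbb R}\psi(w\cdot x-b)e^{i\lambda b}\,db.$$
Insert this formula in $g$, restrict to $|b|\le R_0W+\Lambda$, and take real parts. Because $\psi$ and its derivatives are $O(e^{-2|t|})$, the truncation error in $C^2$ is at most $K^Ce^{-2\Lambda}$.

What remains is an integral of admissible neurons against a measure of total variation at most $CK^{2d+6}\Lambda\le B$. Neurons depend continuously on their parameters in $C^2$. Thus some finite network $\sum a_l\sigma_l$, with $\sum|a_l|\le B$, is within $2K^{-2\gamma}$ of $g$.

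Let $p_l\in\mathcal P_n$ approximate the neuron $\sigma_l$ as in (i). By Carathéodory's theorem, $\sum a_lp_l=\sum a_l'p_l$, where $\sum|a_l'|\le B$ and at most $\dim\mathcal P_n+1\le C_0\Lambda^d$ of the $a_l'$ are nonzero. The two networks $\sum a_l\sigma_l$ and $\sum a_l'\sigma_l$ differ by at most $2K^{-2\gamma}$. $\square$

We next need a band-limited source whose solution is accurate to order $K^{-\gamma}$. Plain Fourier truncation would suffice if $G$ mapped $L^2(\Omega)$ into $H^\alpha(\mathbb R^d)$, but this fails for $\alpha\ge1$. We therefore correct the truncation in a space of low eigenfunctions.

Let $E$ be the span of the Dirichlet eigenfunctions of $L$ with eigenvalue at most $K^\alpha/2$, and let $\Pi$ be the orthogonal projection onto $E$. Then
$$\|G(I-\Pi)\|\le2K^{-\alpha}.\tag{4.1}$$

**Lemma 4.3.** We have $\dim E\le CK^d$. Moreover, let $f\in H^\beta(\Omega)$ have norm $M_f$. There is a real function $f_K$, with Fourier support in $\{|\omega|\le K\}$, such that
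$$\|f_K\|_{L^2(\mathbb R^d)}\le CM_f,\qquad\|f-f_K\|\le CM_fK^{-\beta},\qquad\|G(f-f_K)\|\le CM_fK^{-\gamma}.$$

*Proof.* Let $P$ be the Fourier projection onto $\{|\omega|\le K\}$. For $w\in E$, extended by zero,
$$K^\alpha\|w-Pw\|^2_{L^2(\mathbb R^d)}\le\langle Lw,w\rangle\le\tfrac12K^\alpha\|w\|^2.$$
Hence $\langle Pw,w\rangle\ge\frac12\|w\|^2$. Sum this over an orthonormal basis of $E$ and apply Bessel's inequality to $e^{i\omega\cdot x}$, as in the Berezin–Li–Yau argument [19]. This gives $\frac12\dim E\le(2\pi)^{-d}|\Omega|\,|B(0,K)|$.

The same inequality shows that $\Pi P:E\to E$ has an inverse of norm at most $2$. Extend $f$ to $\tilde f\in H^\beta(\mathbb R^d)$ and put $g=(\tilde f-P\tilde f)|_\Omega$, so that $\|g\|\le CM_fK^{-\beta}$. Choose $w\in E$ with $\Pi Pw=\Pi g$, and set $f_K=P(\tilde f+w)$. In $\Omega$, the difference $f-f_K=g-Pw$ is orthogonal to $E$ and has norm at most $3\|g\|$. Now apply (4.1). $\square$

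**Theorem 4.4.** Let $M_f=\|f\|_{H^\beta(\Omega)}\le K^3$. There is $(\bar u,\bar f)\in\mathcal N_u\times\mathcal N_f$ such that, with $C$ independent of $M_f$,
$$\|\bar R\|\le CK^{-2\gamma},\qquad\|\bar u-Gf\|\le C(1+M_f)K^{-\gamma},\qquad\|\bar f-f\|\le C(1+M_f)K^{-\beta}.$$

*Proof.* Take $f_K$ from Lemma 4.3. Its Fourier transform has $L^1$ norm at most $CK^{d/2+3}$. Lemma 4.2 gives $\bar f\in\mathcal N_f$ with $\|\bar f-f_K\|_{C^2}\le4K^{-2\gamma}$.

By Lemma 2.2, the function $v_K=\rho^{-s}Gf_K$ satisfies $\|v_K\|_{C^j}\le C(j)K^{j+d/2+4}$ for all $j$. Extend it to $\mathbb R^d$, with fixed compact support, by an operator bounded on every $C^j$. The Fourier transform of the extension is bounded by $C(j)K^{d/2+4}(1+|\omega|/K)^{-j}$. Its $L^1$ norm is thus at most $K^{2d+4}$, and the frequencies $|\omega|>K^{1+\zeta}$ contribute less than $K^{-2\gamma}$ in $C^2$.

Lemma 4.2 now gives $\bar u=\rho^s\bar v\in\mathcal N_u$ with $\|\bar v-v_K\|_{C^2}\le5K^{-2\gamma}$. Since
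$$\bar R=L(\rho^s(\bar v-v_K))+f_K-\bar f,$$
Lemma 2.3 bounds the residual. The other two bounds follow from Lemma 4.3. $\square$

### 4.3. Statistical Error

We call an event *negligible* if its probability is at most $C\exp(-K^c)$. Fix an integer $k$ with $\zeta k\ge4d+12+\gamma$. By Lemmas 2.3 and 4.2(i), every trial pair $(u,f)$ with $u=\rho^sv$ satisfies
$$h^k\|R\|_{C^k}+h^k\|v\|_{H^{k+d}(\Omega)}\le Ch^kBK^{(1+\zeta)(k+d+2)}\le CK^{-\gamma}.\tag{4.2}$$
Let $\mathcal H=\rho^sH^{k+d}(\Omega)$, with the Hilbert norm
$$\|\rho^sv\|_{\mathcal H}^2=\|\rho^sv\|^2+h^{2k}\|v\|^2_{H^{k+d}(\Omega)}.$$
Note that $H^{k+d}(\Omega)\subset C^k$, and that $\|u\|_{\mathcal H}\le\|u\|+CK^{-\gamma}$ on $\mathcal N_u$.

Let $\{z_a\}$ be a maximal $h$-separated subset of $\Omega$. The $O(h^{-d})$ balls $B_a=B(z_a,h)$ cover $\Omega$, and the balls $B_a^*=B(z_a,3h)$ have bounded overlap. Moving inward along the normal if necessary, we find a ball $B_a'\subset B_a^*\cap\Omega_h$ of radius $h$. Call a measure $\nu$ on $\Omega$ *regular* if
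$$\nu(B_a)\le4|B_a|,\qquad\int_{B_a'}p^2\,d\nu\ge\frac12\int_{B_a'}p^2\,dx\qquad\text{for all }a\text{ and all }p\in\mathcal P_{k-1}.$$
Lebesgue measure on $\Omega$ or on $\Omega_\delta$ is regular. Let $\mathcal A$ be the event that the two measures defining $\|\cdot\|_N$ and $\|\cdot\|_{N_u}$ are regular.

Parts (i) and (ii) below follow the standard arguments of [20, 21]. Part (iii) is what controls the nonlocal operator.

**Lemma 4.5.** (i) The complement of $\mathcal A$ is negligible.

(ii) If $\nu$ is regular, $t\in\{0,s\}$ and $g\in C^k$, then $\|\rho^tg\|\le C\|\rho^tg\|_{L^2(\nu)}+Ch^k\|g\|_{C^k}$.

(iii) If $\nu$ is regular and carried by $\Omega_\delta$, then for all $u\in\mathcal H$ and $y\in\mathbb R^d$,
$$\|\Delta_yu\|_{L^2(\nu)}\le C\min\{1,|y|/\delta\}^2\|u\|_{\mathcal H}.$$

*Proof.* (i) Let $\mathbf p$ be the vector formed by an $L^2(B_a')$-orthonormal basis of $\mathcal P_{k-1}$. The independent positive semidefinite matrices $|\Omega|\,(1_{B_a'}\mathbf p\mathbf p^T)(x_i)$ have mean at least $I$ and norm at most $Ch^{-d}$. By the matrix Chernoff bound [22], their average is at least $I/2$, except with probability $C\exp(-cNh^d)$. The scalar Chernoff bound treats $\nu(B_a)$. The same argument applies to the $X_i$. Since $Nh^d,N_uh^d\ge K^{d\zeta}$, a union bound proves (i).

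(ii) Put
$$\mu_a(g)=\max_{j\le2}\,h^j\sup_{B_a^*\cap\Omega}|\nabla^jg|,\qquad\rho_a=\sup_{B_a^*}\rho\le C\inf_{B_a'}\rho.$$
The Taylor polynomial $p\in\mathcal P_{k-1}$ of $g$ at $z_a$ satisfies $\mu_a(g-p)\le Ch^k\|g\|_{C^k}$. Scaling and equivalence of norms give $h^d\mu_a(p)^2\le C\int_{B_a'}p^2dx$. Every ball of radius $h$ has $\nu$-measure at most $Ch^d$, so regularity yields
$$h^d\mu_a(g)^2\le C\int_{B_a'}g^2d\nu+Ch^{d+2k}\|g\|_{C^k}^2.$$
Multiplying by $\rho_a^{2t}$ and summing, we get
$$\sum_ah^d\rho_a^{2t}\mu_a(g)^2\le C\|\rho^tg\|_{L^2(\nu)}^2+Ch^{2k}\|g\|_{C^k}^2.\tag{4.3}$$
The left side is at least $c\|\rho^tg\|^2$.

(iii) Let $u=\rho^sv$ and $\Sigma=\sum_ah^d\rho_a^{2s}\mu_a(v)^2$. Applying (4.3) with Lebesgue measure gives $\Sigma\le C\|u\|_{\mathcal H}^2$. For every $y$,
$$\int|u(x+y)|^2d\nu(x)\le\sum_a\nu(B_a-y)\rho_a^{2s}\mu_a(v)^2\le C\Sigma.$$
This settles $|y|>\delta/2$. If $|y|\le\delta/2$ and $x\in B_a\cap\Omega_\delta$, the segment $[x-y,x+y]$ lies in $B_a^*\cap\Omega_{\delta/2}$. There $|\nabla^j\rho^s|\le C\rho_a^s\delta^{-j}$. Since $\delta\le h$, we obtain $|\Delta_yu(x)|\le C|y|^2\delta^{-2}\rho_a^s\mu_a(v)$. Square and integrate. $\square$

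We estimate the Monte Carlo error in operator norm. This is why the size of the networks does not enter the number of jumps.

**Lemma 4.6.** Let $T_1,\dots,T_n$ be i.i.d. operators between separable Hilbert spaces. Suppose that $T_1$ and $\mathbb ET_1$ have rank at most $N$, where $N\ge2$, and that $\|T_1\|\le V$ and $\mathbb E\|T_1\|^2\le V$. Then $\Theta=\|\frac1n\sum_jT_j-\mathbb ET_1\|$ satisfies
$$\mathbb E\Theta^2\le\frac{CV\log N}n,\qquad\mathbb P(\Theta>\mathbb E\Theta+t)\le e^{-cnt^2/V}\quad(0<t\le1).$$

*Proof.* For $p\ge2$, the Schatten class $\mathcal S_p$ has type 2 with constant $O(\sqrt p)$ [23]. That is, $\mathbb E\|\sum U_j\|_{\mathcal S_p}^2\le Cp\sum\mathbb E\|U_j\|_{\mathcal S_p}^2$ for independent centred $U_j$. Take $U_j=(T_j-\mathbb ET_1)/n$ and $p=2+\log N$. Then $\|U_j\|_{\mathcal S_p}\le(2N)^{1/p}\|U_j\|\le C\|U_j\|$, which gives the first bound.

By Yurinskii's lemma [24, Lemma 6.16], $\Theta-\mathbb E\Theta$ is a sum of martingale differences bounded by $\|U_j\|+\mathbb E\|U_j\|\le4V/n$. Their conditional variances are at most $\mathbb E\|U_j\|^2\le4V/n^2$. Bernstein's inequality for martingales [25] gives the second bound. $\square$

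The graded loss also requires a weighted regularity estimate.

**Lemma 4.7.** Let $d\ge2$, $g\in L^2(\Omega)$ and $u=Gg$. For every $y\in\mathbb R^d$,
$$\int_\Omega d_\Omega\,|\Delta_yu|^2dx\le C|y|^{2\alpha}\|g\|^2.$$

*Proof.* Choose $t\ge0$ with $\alpha-\frac12<t<\min\{\alpha,(\alpha+1)/2\}$. By Lemma 2.2, $\|u\|_{H^t(\mathbb R^d)}\le C\|g\|$. We claim that for $0<\lambda\le\operatorname{diam}\Omega$,
$$\|\Delta_yu\|_{L^2(\Omega_{2\lambda})}\le C|y|^\alpha\lambda^{t-\alpha}\|g\|.\tag{4.4}$$
For $|y|>\lambda$ this follows from $\|\Delta_yu\|_{L^2(\mathbb R^d)}\le C|y|^t\|u\|_{H^t}$.

For $|y|\le\lambda$, let $\Phi=c|x|^{\alpha-d}$ be the fundamental solution of $L$. Let $\chi\in C_c^\infty(B(0,1))$ equal one near $0$, and put $\Phi_\lambda=\chi(\cdot/\lambda)\Phi$. The function $q(\omega)=1-|\omega|^\alpha\widehat{\chi\Phi}(\omega)$ is bounded. It decays rapidly, because all high derivatives of $(1-\chi)\Phi$ are integrable. On $\mathbb R^d$ we have $u=\Phi_\lambda*Lu+q(-i\lambda\nabla)u$. On $\Omega_\lambda$, therefore, $u$ equals
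$$U=\Phi_\lambda*(1_\Omega g)+q(-i\lambda\nabla)u.$$
Plancherel's theorem gives $\||\omega|^\alpha\hat U\|_{L^2}\le C\|g\|+C\lambda^{t-\alpha}\|u\|_{H^t}$. Since $\Delta_yu=\Delta_yU$ on $\Omega_{2\lambda}$, (4.4) follows.

Finally, sum the squares of (4.4), with weights $\lambda$, over the dyadic layers $\{2\lambda<d_\Omega\le4\lambda\}$. The series converges because $1+2t-2\alpha>0$. $\square$

**Proposition 4.8.** Fix a deterministic trial pair $(\bar u,\bar f)$ with $\|\bar u\|\le C$. For the graded loss assume also $\|L\bar u\|\le C$. There are nonnegative random variables $\theta,\vartheta,\Upsilon$ such that the following hold simultaneously for all trial pairs $(u,f)$.

(i) Put $D=\|R\|_N+\|\bar R\|_N+\|u-\bar u\|_{\mathcal H}$. On $\mathcal A$,
$$|\mathcal M(u,f)-\mathcal M(\bar u,\bar f)|\le\theta D^2+\vartheta D+\vartheta^2.$$
Here $\mathbb E[\vartheta^21_{\mathcal A}]\le CK^{-2\gamma}$, and $\mathcal A\cap\{\theta>K^{-c}\}$ is negligible.

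(ii) We have
$$|\Xi(u-\bar u)|\le\Upsilon\big(\|u-\bar u\|+\|R-\bar R\|+K^{-\gamma}\big),\qquad\mathbb E\Upsilon^2\le C\Big(\frac{\sigma^2K^d}{N_u}+K^{-2\gamma}\Big).$$

*Proof.* *Step 1: one jump.* Condition on sample points in $\mathcal A$, and regard $A$ and $L$ as operators from $\mathcal H$ to $(\mathbb R^N,\|\cdot\|_N)$. Lemma 4.5(iii) and (3.3) give
$$\|A\|\le C\max\{r,\delta\}^{-\alpha-\kappa},\qquad\|L\|\le C\delta^{-\alpha}.$$
The density of $r$ is proportional to $r^{\kappa-1}$. Hence $Z=A-L$ satisfies
$$\|Z\|\le V,\qquad\mathbb E\|Z\|^2\le V,\qquad V:=C\delta^{-2\alpha-\kappa}.\tag{4.5}$$
The cutoff changes $A$ only when $r<\epsilon$. By Lemma 4.5(iii) and (3.2),
$$\|\mathbb EZ\|\le C\delta^{-2}\int_0^\epsilon r^{1-\alpha}dr\le CK^{-\gamma}.\tag{4.6}$$

*Step 2: the paired loss.* Write $Z_j=A_j-L$ and $Z_j'=A_j'-L$. Expanding (3.4) gives
$$\mathcal M(u,f)=\langle R,Q_1u\rangle_N+\langle u,Q_2u\rangle_{\mathcal H},\qquad Q_1=\frac1m\sum_j(Z_j+Z_j'),\quad Q_2=\frac1m\sum_jZ_j^*Z_j'.$$
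Let $\theta_0=\|Q_1\|+\|Q_2\|$. Since $\|\bar u\|_{\mathcal H}\le C$, the difference in (i) is at most $C\theta_0(D+D^2)$.

By independence, $\mathbb EZ_j^*Z_j'=(\mathbb EZ)^*\mathbb EZ$. Lemma 4.6 applies to both sums with the parameter $CV^2=C\delta^{-4-2\alpha}$. By (4.6) and the choice of $m$, we obtain $\mathbb E\theta_0^2\le CK^{-2\gamma}$. Also $\theta_0\le CK^{-\gamma/2}$, except with probability $2\exp(-cK^\gamma)$. Take $\theta=\vartheta=C\theta_0$.

*Step 3: the graded loss.* Define $Qu(x_i)=m_i^{-1}\sum_{j\le m_i}Z_ju(x_i)$. Then
$$\mathcal M(u,f)=2\langle R,Qu\rangle_N+\|Qu\|_N^2,\qquad\|Qu\|_N\le\|Q\bar u\|_N+\|Q\|D.$$
The inequality in (i) thus holds with $\theta=2\|Q\|+2\|Q\|^2$ and $\vartheta=2\|Q\bar u\|_N$.

The numbers $m_i$ take $O(\log K)$ values $n\ge m$, and $\|Q\|$ is at most the sum of the corresponding norms $\|n^{-1}\sum_{j\le n}Z_j\|$. Our parameters give $V/m\le CK^{8\zeta-2\beta}\le CK^{-\beta}$. By Lemma 4.6 and (4.6), $\|Q\|\le CK^{-\beta/4}\log K$ outside a negligible event.

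To estimate $\vartheta$, put $\|g\|_*^2=\int_{\Omega_\delta}d_\Omega\,g^2dx$. Lemma 4.7, and Lemma 4.5(iii) for Lebesgue measure, give
$$\|\Delta_y\bar u\|_*\le C\min\{|y|^\alpha,|y|^2\delta^{-2}\}\le C|y|^{\alpha+\kappa}\delta^{-2\kappa/(2-\alpha)}.$$
Also $\|\Delta_y\bar u\|_*\le C$. Inserting these bounds in (3.3), we find $\|A\bar u\|_*^2\le C\delta^{-\zeta/2}\le CK^\zeta$ for every jump.

Given the points, the variance of $Q\bar u(x_i)$ is at most $m^{-1}d_\Omega(x_i)\,\mathbb E|A\bar u(x_i)|^2$. Average this bound over the unconditioned law of the points, and use (4.6) on $\mathcal A$ for the mean. The result is
$$\mathbb E[\vartheta^21_{\mathcal A}]\le CK^{-2\gamma}+CK^\zeta/m\le CK^{-2\gamma}.$$

*Step 4: the noise.* For a finite-dimensional space $U$, let $\|\Xi\|_U$ be the norm of $\Xi$ on $(U,\|\cdot\|)$. Expansion in an orthonormal basis gives
$$\mathbb E\|\Xi\|_U^2\le|\Omega|\sigma^2\dim U/N_u.\tag{4.7}$$
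Let $U_0=G\mathcal P_{\lceil C_1K\rceil}+E$ and $U_1=\rho^s\mathcal P_{\lceil C_1K^{1+\zeta}\rceil}$. Let $U_2$ be the image of $U_0$ under the orthogonal projection onto $U_1$. Then $\dim U_2\le CK^d$ and $\dim U_1\le CK^{d+2\alpha}$.

Put $w=u-\bar u=G(f-\bar f)+G(R-\bar R)$. Lemma 4.2(i) and (4.1) give
$$\operatorname{dist}_{L^2}(w,U_0)\le2K^{-\alpha}\|R-\bar R\|+CK^{-2\gamma}.$$
Lemma 4.2(i) also provides $w_1\in U_1$ with $\|w-w_1\|_\infty\le CK^{-2\gamma}$. Since $w_1\in U_1$, we have $\operatorname{dist}(w_1,U_2)\le\operatorname{dist}(w_1,U_0)$. Split $w_1$ into its projection onto $U_2$ and the remainder. This gives the inequality in (ii) with
$$\Upsilon=C\Big(\|\Xi\|_{U_2}+K^{-\alpha}\|\Xi\|_{U_1}+\frac{K^{-\gamma}}{N_u}\sum_i|e_i|\Big).$$
Its second moment is bounded by (4.7) and $\sigma\le M$. $\square$

**Theorem 4.9.** For either loss, and for $(\bar u,\bar f)$ as in Proposition 4.8,
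$$\mathbb E\,\mathcal L(\hat u,\hat f)\le C\Big(\mathcal L(\bar u,\bar f)+K^{-2\gamma}+\frac{\sigma^2K^d}{N_u}\Big).$$

*Proof.* Put
$$X^2=\|\hat R\|_N^2+\|\bar R\|_N^2+\|\hat u-\bar u\|_{N_u}^2+K^{-2\gamma},\qquad X_0^2=\|\bar R\|_N^2+\|\bar u-u_d\|_{N_u}^2+K^{-2\gamma}.$$
Then $\mathbb EX_0^2\le C(\mathcal L(\bar u,\bar f)+K^{-2\gamma})$. On $\mathcal A$, Lemma 4.5(ii) and (4.2) give
$$\|\hat R\|+\|\bar R\|+\|\hat u-\bar u\|_{\mathcal H}\le CX.$$
Propositions 4.1 and 4.8 therefore imply
$$X^2\le C\big(X_0^2+\Upsilon X+\theta X^2+\vartheta X+\vartheta^2\big).$$
On $\mathcal A\cap\{\theta\le K^{-c}\}$, Young's inequality gives $X^2\le C(X_0^2+\Upsilon^2+\vartheta^2)$. On that event also $\mathcal L(\hat u,\hat f)\le CX^2+2\|\bar u-u_d\|^2$.

The complementary event is negligible. By Lemmas 2.3 and 4.2(i), we always have $\mathcal L(\hat u,\hat f)\le K^C$. Taking expectations completes the proof. $\square$

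### 4.4. Convergence Rate for the Inverse MC-fPINNs Method

To pass from the loss to the source, we use the classical device of averaging in inward cones. There are finitely many $\chi_j\in C_c^\infty(\mathbb R^d)$ with $\sum\chi_j=1$ on $\overline\Omega$, and open truncated cones $\mathcal C_j$ with vertex $0$, such that $x+\mathcal C_j\subset\Omega$ for $x\in\Omega\cap\operatorname{supp}\chi_j$. Choose $\phi_j\in C_c^\infty(\mathcal C_j)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $T\ge1$ put
$$J_Tg(x)=\sum_j\chi_j(x)\int\phi_j(y)\,g(x+y/T)\,dy.$$

**Lemma 4.10.** For $t\in\{1,\beta\}$,
$$\|J_Tg\|\le CT^\alpha\|Gg\|,\qquad\|J_Tg-g\|\le CT^{-t}\|g\|_{H^t(\Omega)}.\tag{4.8}$$
If $g$ is a difference of two elements of $\mathcal N_f$, then
$$\|g\|\le C(K\log^2K)^\alpha\|Gg\|+K^{-\gamma}.\tag{4.9}$$

*Proof.* For $x\in\Omega\cap\operatorname{supp}\chi_j$, the function $\varphi=T^d\phi_j(T(\cdot-x))$ belongs to $C_c^\infty(\Omega)$. Hence $\int g\varphi=\int(Gg)L\varphi$. As a function of $x$, the last integral is a Fourier multiplier applied to $Gg$. Its symbol $|\omega|^\alpha\hat\phi_j(-\omega/T)$ is $O(T^\alpha)$, which gives the first bound. The second follows by extending $g$ to $\mathbb R^d$ and using $|\hat\phi_j(\omega)-1|\le C|\omega|^t$.

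For (4.9), let $W=K/\log K$ and $I=[0,1/(4W)]$. Take $x$ as above and a unit vector $b$ pointing into $\mathcal C_j$. The function $z\mapsto g(x+zb)$ is holomorphic and bounded by $2B$ for $|z|\le\pi/(4W)$. Its Taylor polynomial $p$ of degree $n=\lceil C\log K\rceil$ therefore approximates it on $I$ to within $K^{-\gamma}$. The Markov and Nikolskii inequalities give
$$|\partial_bg(x)|^2=|p'(0)|^2\le\frac{Cn^6W^2}{|I|}\int_Ip^2\le Cn^6W^2\Big(\frac1{|I|}\int_Ig(x+zb)^2dz+K^{-2\gamma}\Big).$$
Integrate in $x$, and use $d$ linearly independent directions in each cone. This yields
$$\|g\|_{H^1(\Omega)}\le CK\log^2K\,(\|g\|+K^{-\gamma}).$$
Now apply (4.8) with $t=1$ and with $T$ a sufficiently large multiple of $K\log^2K$. $\square$

**Theorem 4.11 (main theorem).** Let $0<\alpha<2$, $\beta>0$ and $\gamma=\alpha+\beta$, and let Assumption 2.1 hold. For sufficiently small $\varepsilon>0$, put $K=\varepsilon^{-1/(2\gamma)}$. Let $(\hat u,\hat f)$ be the estimator of Section 3, with either the paired or the graded loss. Suppose that
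$$N_u\ge\varepsilon^{-\frac{d(1+3\zeta)}{2\gamma}}+\sigma^2\varepsilon^{-1-\frac d{2\gamma}}.$$
Then, with $\mathcal E=\varepsilon+\|u_d-u^*\|^2$,
$$\mathbb E\big[\|L\hat u-\hat f\|^2+\|\hat u-u^*\|^2\big]\le C\mathcal E,\tag{4.10}$$
$$\mathbb E\|J_K\hat f-f^*\|^2\le C\varepsilon^{-\alpha/\gamma}\mathcal E,\qquad\mathbb E\|\hat f-f^*\|^2\le C|\log\varepsilon|^{4\alpha}\varepsilon^{-\alpha/\gamma}\mathcal E.\tag{4.11}$$
In particular, if $u_d=u^*$, then
$$\mathbb E\,\mathcal L(\hat u,\hat f)-\mathcal L(u^*,f^*)\le C\varepsilon,\qquad\mathbb E\|J_K\hat f-f^*\|^2\le C\varepsilon^{\beta/\gamma}.$$

*Proof.* Take $(\bar u,\bar f)$ from Theorem 4.4 with $f=f^*$. Then $\|\bar u\|+\|L\bar u\|\le C$ and $\mathcal L(\bar u,\bar f)\le C\mathcal E$. Since $\sigma^2K^d/N_u\le\varepsilon$, Theorem 4.9 gives (4.10).

Next, $G(\hat f-f^*)=\hat u-u^*-G\hat R$, so $\mathbb E\|G(\hat f-f^*)\|^2\le C\mathcal E$. By (4.8),
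$$\|J_K\hat f-f^*\|\le CK^\alpha\|G(\hat f-f^*)\|+CK^{-\beta}.$$
This proves the first bound in (4.11).

Likewise $G(\hat f-\bar f)=\hat u-\bar u-G(\hat R-\bar R)$ has mean squared norm at most $C\mathcal E$. Apply (4.9) to $\hat f-\bar f$ and use $\|\bar f-f^*\|\le CK^{-\beta}$ to get the second bound. $\square$

**Corollary 4.12.** Let $u_d=u^*$, fix $\sigma>0$, and take $K=(N_u/(2\sigma^2))^{1/(2\gamma+d)}$. For large $N_u$,
$$\mathbb E\,\mathcal L(\hat u,\hat f)\le C\Big(\frac{\sigma^2}{N_u}\Big)^{\frac{2\gamma}{2\gamma+d}},\qquad\mathbb E\|J_K\hat f-f^*\|^2\le C\Big(\frac{\sigma^2}{N_u}\Big)^{\frac{2\beta}{2\gamma+d}}.$$
For any $\eta>0$ and sufficiently small $\zeta$, evaluating the graded loss takes $O(N_u^{1+\eta})$ network evaluations in expectation.

*Proof.* Since $3d\zeta<2\gamma$, Theorem 4.11 applies for large $N_u$. The graded loss uses $N_u+O(\sum_im_i)$ evaluations, and
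$$\mathbb E\sum_im_i\le CNm\int_{\Omega_h}\frac{dx}{d_\Omega(x)}\le CK^{2\gamma+d+(3d+1)\zeta}\log K.\qquad\square$$

**Remark 4.13.** Two further features of [1] are covered for the paired loss. Let $\beta=1$ and $\sigma=0$.

(a) *Collocation on all of $\Omega$.* Take $N=\lceil K^{d(1+3\zeta)}\rceil$ and $\delta=K^{-\zeta}/N$. With probability at least $1-CK^{-\zeta}$, all points drawn uniformly from $\Omega$ fall in $\Omega_\delta$. Conditionally on this event they are i.i.d. uniform there, so Theorem 4.11 holds for the conditional expectation. For small $\zeta$, condition (3.4) is met by $m=\lceil\varepsilon^{-2d-1}\rceil$.

(b) *Inconsistent data.* The theorem of [1] permits any bounded Lipschitz $u_d$. Mollify $u_d\min\{1,(Kd_\Omega-2)_+\}$ at radius $1/K$. The result $u^\sharp\in C_c^\infty(\Omega)$ satisfies $\|u^\sharp-u_d\|\le CK^{-1/2}$ and $\|u^\sharp\|_{H^{1+\alpha}(\mathbb R^d)}\le CK^{\alpha+1/2}$, with $C$ depending on $\|u_d\|_{W^{1,\infty}}$. Theorem 4.4 for $f=Lu^\sharp$, followed by Theorem 4.9, gives $\mathbb E\mathcal L(\hat u,\hat f)\le C/K$. With $K=1/\varepsilon$, the exponents are $d$ for $N,N_u$ and $6+4\alpha$ for $m$, up to an arbitrarily small loss.

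### 4.5. Optimality of the Convergence Rate

The lower bound uses the classical hypercube method [26]. The sources in the construction do not have disjoint supports, so we separate them by coercivity.

**Theorem 4.14.** Let $u_d=u^*$, and let the noise be $N(0,\sigma^2)$ and independent of the points, with $\sigma\ge0$. There is $c>0$ such that, if $\varepsilon$ is small and
$$N_u\le c\big(\varepsilon^{-d/(2\gamma)}+\sigma^2\varepsilon^{-1-d/(2\gamma)}\big),$$
then all estimators $\tilde u,\tilde f$, possibly randomized, satisfy
$$\sup_{f^*}\mathbb E\|\tilde u-u^*\|^2\ge c\varepsilon,\qquad\sup_{f^*}\mathbb E\|\tilde f-f^*\|^2\ge c\varepsilon^{\beta/\gamma}.$$
The suprema run over the sources allowed by Assumption 2.1.

*Proof.* Let $K=\varepsilon^{-1/(2\gamma)}$. Choose $n\asymp K^d$ disjoint cubes $z_j+(0,1/K)^d$ in $\Omega$. Fix $\psi\in C_c^\infty((0,1)^d)$ of unit $L^2$ norm, and put $\psi_j=K^{d/2}\psi(K(\cdot-z_j))$. For $b\in\mathbb R^n$, set $u_b=\sum b_j\psi_j$ and $f_b=Lu_b|_\Omega$.

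Scaling at integer orders and interpolation give
$$\|f_b\|_{H^\beta(\Omega)}\le C\|u_b\|_{H^\gamma(\mathbb R^d)}\le CK^\gamma|b|.$$
Thus all $b\in\{-a,a\}^n$ give admissible sources if $a=c_1K^{-\gamma-d/2}$ and $c_1$ is small.

Suppose two such vectors differ in one coordinate. The two samples can be coupled to agree unless some $X_i$ falls in the corresponding cube. For $\sigma>0$, their Kullback–Leibler divergence is $2N_ua^2/(|\Omega|\sigma^2)$. By Pinsker's inequality, their total variation distance is at most
$$C\min\{N_uK^{-d},\sqrt{N_u}\,a/\sigma\}\le\tfrac12,$$
provided $c$ is small. Each sign is therefore misjudged with average probability at least $1/4$. Consequently every estimator $\tilde b$ satisfies
$$\max_b\mathbb E|\tilde b-b|^2\ge na^2/4\ge cK^{-2\gamma}.\tag{4.12}$$
Taking $\tilde b_j=\langle\tilde u,\psi_j\rangle$ and using Bessel's inequality proves the first claim.

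For the second, let $\Gamma_{ij}=\langle L\psi_i,\psi_j\rangle$. In the formula
$$b^T\Gamma b=\frac{C_{d,\alpha}}2\iint\frac{|u_b(x)-u_b(y)|^2}{|x-y|^{d+\alpha}}dx\,dy,$$
keep only the pairs $x,y$ that lie in the same cube. Scaling gives $\Gamma\ge cK^\alpha I$. The estimator $\tilde b=\Gamma^{-1}(\langle\tilde f,\psi_j\rangle)_j$ then satisfies $|\tilde b-b|\le CK^{-\alpha}\|\tilde f-f_b\|$. Now (4.12) gives the lower bound $cK^{-2\beta}=c\varepsilon^{\beta/\gamma}$. $\square$

## 5. Conclusion

With the weight bounds (3.1), MC-fPINNs are statistically optimal for Sobolev sources, for every order $\alpha\in(0,2)$ and every smoothness $\beta>0$. At a fixed noise level, the upper and lower bounds agree up to constants for the loss, the solution and the locally averaged source. For exact data they agree up to an arbitrarily small loss in the exponent. The graded rule makes the cost of evaluating the loss almost linear in the number of noisy measurements.

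We do not claim that the number of jumps in the paired loss is optimal, and the constants depend on $d$. The analysis assumes exact arithmetic and a near-minimizer of the empirical loss. Whether gradient training reaches the same rates is left open.
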